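# Stackelberg-Pareto Synthesis with Mean-Payoff and Discounted-Sum Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg-Pareto game, Player 0 commits to a strategy on a graph, and Player 1, who has several objectives, answers with any play that is Pareto-optimal for him. The synthesis problem asks for a strategy under which all such answers satisfy the objective of Player 0. We study this problem for the two payoffs that Brihaye, Bruyère and Reghem left open. For mean-payoff objectives, where all costs are limsup averages and Player 0 wants a value strictly below a given bound, we prove that it is NEXPTIME-complete. Strategies are pure and may use infinite memory, and the number of objectives is part of the input. The same result holds for a robust variant in which Player 1 may be slightly suboptimal. For discounted-sum objectives, we prove that the problem is undecidable, already when Player 1 has two objectives and the discount factor is $1/q$, for any fixed integer $q\ge 2$.

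## 1. Introduction

*Reactive synthesis* is the automatic construction of a controller that meets a specification while interacting with an environment. The classical model is a zero-sum game on a graph, in which the environment is hostile. A real environment usually has goals of its own, and a controller that takes them into account can succeed where the zero-sum game is lost.

*Stackelberg games* describe this situation. A leader announces a strategy, and a follower answers rationally. Bruyère, Raskin and Tamines [8] considered a follower with *several* objectives, whose rational answers are the plays that are *Pareto-optimal* among those allowed by the announced strategy. The *Stackelberg-Pareto synthesis* (SPS) problem asks whether the leader can make all these plays satisfy his objective. It is solved for $\omega$-regular objectives in [8, 5]. Brihaye, Bruyère and Reghem [4] solve it for quantitative reachability with one non-negative weight function, and end their paper by asking about mean-payoff and discounted-sum objectives.

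**Our contribution.** We prove that the SPS problem is NEXPTIME-complete for mean-payoff objectives, with limsup costs and a strict bound for the leader (Theorem 1). The theorem also covers a robust variant with almost Pareto-optimal answers, and shows that the optimal bound is computable. For discounted-sum objectives, we prove undecidability with two follower objectives and discount factor $1/q$, for each integer $q\geq 2$ (Theorem 2).

The algorithms of [8, 4] keep one *witness* play for each point of a finite Pareto front, and guess a finite-memory strategy. With mean payoffs, the front can be empty or uncountable, and the leader may need a continuum of witnesses. We show that each strongly connected component can supply a bounded number of witnesses, any finite number, countably many, or a continuum, and that a finite tree determines which case applies. The problem then becomes geometric: a semilinear set must be covered by families of cones of these cardinalities. The key step is to express the existence of such a cover in linear real arithmetic.

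**Related work.** The closest result is due to Filiot, Gentilini and Raskin [10], for a follower with *one* objective. For mean payoffs, they compute the adversarial Stackelberg value and place its strict threshold problem in NP. For discounted sums, they relate the problem to the target discounted-sum problem. We borrow their idea of considering the payoffs that the follower can enforce while defeating the leader. Suboptimal answers of such a follower are studied further in [1].

Zero-sum games with conjunctions of mean-payoff objectives are solved in [16], and their Pareto curves are studied in [2]. Arbitrary Boolean combinations are undecidable [15], so there is no general zero-sum algorithm to which our problem could be handed.

Rational synthesis with several followers goes back to [11, 13]. Non-cooperative synthesis is known to be undecidable for reachability costs with several integer weight functions [7], and for general $\omega$-automatic preferences [6].

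**Structure of the paper.** Section 2 defines the problems and states the results. Section 3 characterizes the mean-payoff games that have a solution, and Section 4 derives the complexity. Section 5 deals with discounted sums. Section 6 lists some remaining questions.

## 2. Preliminaries and Studied Problems

### 2.1. Graph Games

**Game arenas.** An *arena* is a tuple $A=(V,V_0,V_1,E,v_0,w)$. Here $(V,E)$ is a finite directed graph, possibly with parallel edges, in which each vertex has an outgoing edge. The set $V$ is partitioned into the vertices $V_0$ of Player 0 and $V_1$ of Player 1, and $v_0$ is the initial vertex. The function $w\colon E\to\mathbb Q^{t+1}$ gives weights, written in binary, with coordinates $0,\dots,t$. Let $W\ge1$ bound their absolute values, and let $D=[-W,W]^t$. For $x\in\mathbb R^{t+1}$, we write $\bar x=(x_1,\dots,x_t)$. Vectors are compared componentwise.

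**Plays and strategies.** Paths are sequences of edges. A *play* is an infinite path from $v_0$, and a *history* is a finite one. A *strategy* of Player $i$ selects an outgoing edge after each history ending in $V_i$. It is *memoryless* if this edge depends only on the last vertex. The plays consistent with a strategy $\sigma$ of Player 0 are called *$\sigma$-plays*.

**Payoffs.** For a nonempty finite path $h$, let $\mathsf{avg}(h)$ be its total weight divided by its length. For $\rho=e_0e_1\dots$ and $0<\lambda<1$, let
$$\mathsf{MP}(\rho)=\limsup_{n\to\infty}\mathsf{avg}(e_0\dots e_n),\qquad \mathsf{DS}_\lambda(\rho)=\sum_{n\ge0}\lambda^n w(e_n),$$
where the limsup is taken in each coordinate. A *mean-payoff game* evaluates $\rho$ by $x=\mathsf{MP}(\rho)$, and a *discounted-sum game* by $x=\mathsf{DS}_\lambda(\rho)$. Player 0 minimizes the *value* $\mathsf{val}(\rho)=x_0$, and Player 1 minimizes the *cost* $\mathsf{cost}(\rho)=\bar x$. Note that $\mathsf{MP}$ does not depend on finite prefixes.

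### 2.2. Stackelberg-Pareto Synthesis Problem

For $\varepsilon\ge0$ and $x,y\in\mathbb R^t$, we say that $y$ *$\varepsilon$-dominates* $x$, written $y\prec_\varepsilon x$, if
$$y\le x\quad\text{and}\quad\sum_{i=1}^t(x_i-y_i)>\varepsilon .$$
This relation is transitive, and $\prec_0$ is the usual strict Pareto order. We apply it to plays through their costs, and to vectors $x\in\mathbb R^{t+1}$ through $\bar x$. A $\sigma$-play is *$\varepsilon$-Pareto-optimal* if no $\sigma$-play $\varepsilon$-dominates it.

Given a bound $B$, a play is *good* if its value is less than $B$, and *bad* otherwise. A vector $x\in\mathbb R^{t+1}$ is likewise good if $x_0<B$. A strategy $\sigma$ is an *$\varepsilon$-solution* if all its $\varepsilon$-Pareto-optimal plays are good. Equivalently, every bad $\sigma$-play is $\varepsilon$-dominated by a $\sigma$-play.

**Problem.** Given a game and $B\in\mathbb Q$, the *SPS problem* asks whether there is a $0$-solution. The *robust SPS problem* asks whether there is an $\varepsilon$-solution for some $\varepsilon>0$.

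In mean-payoff games, optimal answers need not exist [10], so a strategy can be a $0$-solution vacuously. A similar effect is discussed in [3]. The robust problem avoids it: costs are bounded, so $\varepsilon$-Pareto-optimal plays exist for every $\varepsilon>0$. Every $\varepsilon$-solution is a $0$-solution.

**Theorem 1.** *For mean-payoff games, with limsup costs and the strict requirement $\mathsf{val}<B$, the SPS problem and the robust SPS problem are NEXPTIME-complete. For each of them, the infimum of the bounds $B$ with a positive answer is rational or $-\infty$, and is computable.*

**Theorem 2.** *Let $q\ge2$ be an integer. For discounted-sum games with $\lambda=1/q$, the SPS problem is undecidable, even for $t=2$ and $B=0$. This remains true if good plays are defined by $\mathsf{val}\le B$.*

Until Section 5, all games are mean-payoff games.

**Example.** Let $t=3$ and $B=1$. From $v_0$, Player 1 can take a loop of weight $(0;2,2,2)$, or move to $u$ or to $u'$. He owns $u$, which has two loops of weights $(1;1,0,1)$ and $(1;0,1,1)$. The vertex $u'$ has two loops of weights $(0;1,0,0)$ and $(0;0,1,0)$.

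For each $s\in[0,1]$, some bad play through $u$ has cost $(s,1-s,1)$. Only a play through $u'$ of cost $(s,1-s,0)$ can dominate it. Hence there is a solution if Player 1 owns $u'$. There is none if Player 0 owns $u'$, since a strategy then allows only countably many plays through $u'$.

Now lower coordinates 1 and 2 of both loops of $u'$ by some $\delta>0$. Finitely many plays through $u'$ then suffice. Player 0 obtains them by letting his behavior at $u'$ depend on the number of loops taken at $v_0$.

### 2.3. Tools

**Semilinear sets.** A subset of $\mathbb R^n$ is *semilinear* if it is a finite union of sets defined by finitely many strict or non-strict linear inequalities. Such sets are closed under Boolean operations and projections. Each is a countable union of compact sets.

**Trees.** A *tree* is a nonempty prefix-closed set of finite paths from some vertex, called *nodes*, in which each node ending in $V_0$ has at most one child. A *branch* is an infinite path all of whose prefixes are nodes.

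**Components.** A *component* of a graph is a maximal strongly connected subgraph with at least one edge. Every infinite path *ends in* a component, meaning that it eventually stays there. A component $K$ is *forking* if some vertex of Player 1 has two outgoing edges in $K$.

Let $P_K\subseteq\mathbb R^{t+1}$ be the convex hull of the vectors $\mathsf{avg}(\gamma)$, for $\gamma$ a simple cycle of $K$. Let $Q_K$ be the set of componentwise maxima $\max(p^0,\dots,p^t)$ of points of $P_K$. Equivalently,
$$x\in Q_K\iff \text{for each } i\in\{0,\dots,t\}\text{ there is } p\in P_K \text{ with } p\le x\text{ and }p_i=x_i. \tag{1}$$
Thus $Q_K$ is convex and semilinear.

The first two items of the next lemma are essentially known [9]. The third one lets Player 1 select a payoff from a continuum, by sending bits at a vanishing rate.

**Lemma 3.** *Let $K$ be a component and $v$ a vertex of $K$.*

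1. *If $\rho$ ends in $K$, then all accumulation points of its averages lie in $P_K$, and $\mathsf{MP}(\rho)\in Q_K$.*
2. *For each $x\in Q_K$, some path $\rho$ from $v$ in $K$ has $\mathsf{MP}(\rho)=x$ and takes every edge of $K$ infinitely often. If $x\in P_K$, its averages can be made to converge to $x$.*
3. *If $K$ is forking and $X\subseteq Q_K$ is nonempty and compact, then there is a tree from $v$ in $K$, without leaves, such that the $\mathsf{MP}$ vectors of its branches form exactly the set $X$.*

*Proof.* A finite path in $K$ decomposes into simple cycles and fewer than $|V|$ further edges. This gives the claim about accumulation points. All these points are at most $\mathsf{MP}(\rho)$, and each coordinate of $\mathsf{MP}(\rho)$ is attained by one of them. Item 1 follows from (1).

Let $p=\sum_\gamma a_\gamma\mathsf{avg}(\gamma)\in P_K$ be a convex combination. Take a fixed closed path from $v$ through all edges of $K$, and insert each simple cycle $\gamma$ into it $\lfloor na_\gamma/|\gamma|\rfloor$ times. The resulting closed path $\pi(p,n)$ has length $n+O(1)$ and weight $np+O(1)$, with constants independent of $p$.

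Given $z_1,z_2,\ldots\in P_K$, form a path whose $n$-th *block* consists of $n!$ copies of $\pi(z_n,n)$. We allow a closed path of bounded length before each block. The prefix preceding block $n$ has length $\Theta(n!)$. It is therefore negligible compared with the block, while one copy of $\pi(z_n,n)$ is negligible compared with this prefix. So the average is $z_n+o(1)$ at the end of block $n$, and it stays within $o(1)$ of the segment $[z_n,z_{n+1}]$ until the end of the next block.

Suppose that $z_{k(t+1)+i}\to p^i$ as $k\to\infty$, for each $i\in\{0,\dots,t\}$. The accumulation points of the averages then include all the $p^i$ and lie in their convex hull. Hence the path has $\mathsf{MP}$ vector $\max(p^0,\dots,p^t)$. A periodic or constant sequence $(z_n)$ gives item 2.

For item 3, the set of tuples in $P_K^{t+1}$ whose maximum lies in $X$ is nonempty and compact. Like every nonempty compact metric space, it is the image of a continuous map $\varphi$ defined on $\{0,1\}^\omega$. Before block $n$, the tree goes to a vertex of Player 1 with two outgoing edges in $K$, branches along both, and returns to $v$. Let $\beta_n\in\{0,1\}$ record the edge taken, and let $z_n$ be entry number $n\bmod(t+1)$ of $\varphi(\beta_1\dots\beta_n0^\omega)$. By continuity, the branch indexed by $\beta$ has $\mathsf{MP}$ vector $\max\varphi(\beta)$. ∎

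## 3. Characterizing the Games with a Solution

In this section, $B$ and $\varepsilon\ge0$ are fixed real numbers. As in [8, 4], we build solutions from a tree of witnesses, together with a punishing strategy used when Player 1 leaves the tree.

### 3.1. Punishing Strategies

A *subarena* is a subgraph $R$ in which each vertex has an outgoing edge, and each vertex of Player 1 keeps all its outgoing edges. For a memoryless strategy $\tau$ of Player 0 in $R$, let $R_\tau$ be obtained by deleting the edges of Player 0 that $\tau$ does not select. Define
$$M_\tau=\{\bar p\mid p\in P_K\text{ for some component }K\text{ of }R_\tau,\ p_0\ge B\},$$
$$\Lambda_R=\{c\in D\mid \text{for every memoryless }\tau\text{ in }R,\text{ some }y\in M_\tau\text{ satisfies }y\le c\}.$$
Each $M_\tau$ is compact. The next lemma shows that $\Lambda_R$ describes the bad plays that Player 0 cannot avoid.

**Lemma 4.** *Consider the game restricted to a subarena $R$.*

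1. *For each $c\in\Lambda_R$, there is a vertex from which Player 1 can force a bad play of cost at most $c$.*
2. *From every vertex, Player 0 has a* punishing strategy *under which every play is good or has its cost in $\Lambda_R$.*

For item 1, we use the following theorem of Kopczyński [12]. Suppose that, in a zero-sum game on a finite arena, the objective of Player 1 is a set of weight sequences that is prefix-independent and contains every interleaving of two of its members. Then the game is determined, and Player 0 has one memoryless strategy that wins from all his winning vertices.

For item 2, we cycle through countably many memoryless strategies, in the manner used in [16] for finite conjunctions of limsup objectives.

*Proof.* 1. Give Player 1 the objective that the cost is at most $c$ and the liminf of the averages in coordinate 0 is at least $B$. Kopczyński's theorem applies, because the average of a prefix of an interleaving is a convex combination of averages of prefixes of the two sequences. If Player 1 wins from no vertex, then some memoryless $\tau$ wins from all vertices. As $c\in\Lambda_R$, a component $K$ of $R_\tau$ has a point $p\in P_K$ with $p_0\ge B$ and $\bar p\le c$. By Lemma 3, some path in $K$ has averages converging to $p$. This path defeats $\tau$, a contradiction.

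2. Call $r\in\mathbb Q^t$ *refutable* if there is a memoryless $\tau_r$ such that no $y\in M_{\tau_r}$ satisfies $y\le r$. Refutable vectors exist, since the sets $M_\tau$ are bounded. Fix a sequence listing each of them infinitely often. Player 0 plays one *phase* for each term $r$ of the sequence. He follows $\tau_r$ for at least one step, and ends the phase as soon as the average $a$ of the whole path so far satisfies $\bar a\not\le r$.

Suppose that a phase for $r$ lasts forever. Then the play ends in a component $K$ of $R_{\tau_r}$. Every accumulation point $p$ of its averages lies in $P_K$ and satisfies $\bar p\le r$, so $p_0<B$. The value is attained at such a point, and the play is good.

Suppose that all phases end, and let $c$ be the cost of the play. If $c\notin\Lambda_R$, then some $M_\tau$ has no point $y\le c$. By compactness of $M_\tau$, there is a refutable $r$ with $r_i>c_i$ for all $i$. The averages eventually satisfy $\bar a\le r$ forever, so a late phase for $r$ cannot end. This contradiction shows that $c\in\Lambda_R$. ∎

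### 3.2. Skeletons

A *skeleton* is a pair $(R,\Theta)$, where $R$ is a subarena and $\Theta$ is a finite tree from $v_0$ in $R$, such that:

- every vertex of $R$ is the last vertex of a node of $\Theta$;
- the last vertex of each leaf $h$ lies in a component $K(h)$ of $R$.

The components $K(h)$ are called *occupied*.

An edge of $R$ leaving a vertex $u\in V_1$ is *spare* if a different edge leaving $u$ lies on a cycle of $R$. The *rank* of a component $K$ of $R$ is the largest number below whose condition holds, and is 0 if none holds:

1. some path in $R$ that starts with a spare edge leads to $K$;
2. some such path starts in an occupied component;
3. condition 2 holds and $K$ is forking.

These three ranks will provide any finite number of witnesses, countably many, and a continuum, respectively.

When $\varepsilon=0$, bad plays can also serve as witnesses, provided they form an infinite descending chain. We therefore define
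$$Y_K=\{x\in Q_K\mid x\text{ is good, or }\varepsilon=0\text{ and some point of }Q_K\ 0\text{-dominates }x\}.$$
Let $Y_1$ be the set of good points of the sets $Q_K$ with $K$ of rank at least 1. For $j\in\{2,3\}$, let $Y_j$ be the union of the sets $Y_K$ with $K$ of rank at least $j$.

**Proposition 5.** *There is an $\varepsilon$-solution if and only if there are a skeleton $(R,\Theta)$, a label $x^h\in Q_{K(h)}$ for each leaf $h$, a finite set $F\subseteq Y_1$, and an at most countable set $C\subseteq Y_2$, such that every element of*
$$Z=\Lambda_R\cup\{\bar x^h\mid x^h\text{ is bad}\}$$
*is $\varepsilon$-dominated by an element of*
$$S=\{x^h\mid h\text{ is a leaf}\}\cup F\cup C\cup Y_3 .$$
*Moreover, $\Theta$ can be chosen with $2^{O(|E|)}$ nodes.*

We prove the two directions in the next two subsections.

### 3.3. From a Solution to a Skeleton

Let $\sigma$ be an $\varepsilon$-solution. The vertices and edges that occur in $\sigma$-plays form a subarena $R$. Note that two distinct $\sigma$-plays always separate at a vertex of Player 1.

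**The skeleton.** We first show that at most $2^{|E|}$ $\sigma$-plays avoid all spare edges. Suppose that two of them separate at $u$. If an edge leaving $u$ lay on a cycle of $R$, one of the two plays would take a different edge, which would be spare. So $u$ lies on no cycle, and both plays visit it only once. They therefore have different sets of edges, which gives the bound.

Let $\Pi$ consist of the following $\sigma$-plays:

- all those without spare edges;
- for each vertex of $R$, one play that visits it;
- for each component of $R$ in which some $\sigma$-play ends, one such play.

Cut these plays at a common depth at which they have pairwise separated, have visited all vertices of $R$, and have entered their final components. Their prefixes form a skeleton $(R,\Theta)$ with $n\le2^{|E|}+2|V|$ leaves. Label each leaf with the $\mathsf{MP}$ vector of its play. By construction, every $\sigma$-play ends in an occupied component.

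**Counting plays.** Let $K$ be a component of $R$. We need three facts.

(a) *If $K$ has rank 0, every $\sigma$-play ending in $K$ belongs to $\Pi$.* Indeed, such a play takes no spare edge.

(b) *If infinitely many $\sigma$-plays end in $K$, then $K$ has rank at least 2.* By König's lemma, there is a $\sigma$-play $\pi$ each of whose prefixes is shared by infinitely many of them. It ends in an occupied component $K'$. Some $\sigma$-play ending in $K$ separates from $\pi$ after $\pi$ has entered $K'$. At that point, the edge of $\pi$ lies on a cycle, so the other play takes a spare edge.

(c) *If $K$ is not forking, at most countably many $\sigma$-plays end in $K$.* Indeed, such a play is determined by its prefix up to its entry into $K$.

**Domination.** Call a $\sigma$-play $\rho$ ending in $K$ *useful* in either of two cases:

- $\rho$ is good;
- $\varepsilon=0$, infinitely many $\sigma$-plays end in $K$, and one of them $0$-dominates $\rho$.

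In both cases, $\mathsf{MP}(\rho)\in Y_K$ by Lemma 3.

Every bad $\sigma$-play $\rho^0$ is $\varepsilon$-dominated by a useful play. To see this, choose a $\sigma$-play $\rho^{k+1}$ that $\varepsilon$-dominates $\rho^k$, for as long as $\rho^k$ is bad. If the sequence stops, its last play is good. Otherwise $\varepsilon=0$, since costs are bounded. Infinitely many of the distinct plays $\rho^1,\rho^2,\dots$ then end in the same component, and each of those is useful.

Let $F$ and $C$ be the sets of $\mathsf{MP}$ vectors of the useful plays ending in components of rank 1 and of rank 2, respectively. By (b), $F$ is finite and contains only good vectors, so $F\subseteq Y_1$. By (c), $C$ is an at most countable subset of $Y_2$. Using (a) for rank 0 and the definition of $Y_3$ for rank 3, we see that $S$ contains the $\mathsf{MP}$ vector of every useful play.

It remains to find, for each $c\in Z$, a bad $\sigma$-play of cost at most $c$. For a bad label, take its play in $\Pi$. For $c\in\Lambda_R$, take a history consistent with $\sigma$ that reaches the vertex given by Lemma 4(1), and let Player 1 apply the strategy of that lemma. This works because $\sigma$ stays in $R$. Hence every element of $Z$ is $\varepsilon$-dominated by an element of $S$.

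**Size.** Mark the root, the leaves and the branching nodes of $\Theta$, and one node ending in each vertex of $R$. Between two consecutive marked nodes, if two unmarked nodes end in the same vertex, remove the cycle between them. This preserves the skeleton conditions and the last vertices of the leaves, and hence the ranks and the sets $Z$ and $S$. When no removal is possible, at most $(|V|+1)(2n+|V|+1)=2^{O(|E|)}$ nodes remain.

### 3.4. From a Skeleton to a Solution

Suppose now that the condition of Proposition 5 holds.

We first arrange that every bad element of $S$ is $\varepsilon$-dominated by an element of $S$. For labels, this is assumed, and $F$ has no bad element. If $x\in Y_K$ is bad, then $\varepsilon=0$ and some $x'\in Q_K$ dominates $x$. By convexity of $Q_K$, the points $x'+2^{-k}(x-x')$, for $k\ge0$, belong to $Y_K$. Each of them is dominated by the next. For $x\in Y_3$, this chain already lies in $Y_3$. For each bad $x\in C$, we add its chain to $C$, which remains countable.

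We now build, in three steps, a tree without leaves such that the $\mathsf{MP}$ vectors of its branches form exactly the set $S$.

**Step 1: the set $F$.** Let $x\in F$, with $x\in Q_K$ and $K$ of rank at least 1. Take a path $\pi$ to $K$ that starts at a vertex $u$ with a spare edge. Take also a cycle $\gamma$ that starts at $u$ with a different edge, and a node $g$ of the tree ending in $u$. Replace each node $gg'$ by $g\gamma g'$, add $g\pi$, and close under prefixes.

The result is a tree, because $u\in V_1$. The old leaves keep their last vertices and their labels, and we give the new leaf $g\pi$ the label $x$. We do this for each element of $F$.

**Step 2: the labels.** Extend each leaf by a path from Lemma 3(2) that realizes its label. Each occupied component now has a branch that takes all its edges infinitely often.

**Step 3: the sets $C$ and $Y_3$.** Each element of $C$ is realized by a path from Lemma 3(2), which we view as a tree. For $K$ of rank 3, the semilinear set $Y_K$ is a countable union of compact sets, and each nonempty one is realized by a tree from Lemma 3(3). This gives at most countably many trees, each lying in a component of rank at least 2.

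For each of these trees, choose a path to its root that starts with a spare edge $e$ at a vertex $u$ of an occupied component. Another edge $e'$ leaving $u$ belongs to that component, so a path added in Step 2 takes $e'$ infinitely often. Attach the chosen path, followed by the tree, just before an occurrence of $e'$. Use distinct occurrences for distinct trees.

Every branch of the final tree is a branch from Step 2 or eventually follows one attached tree. The $\mathsf{MP}$ vectors of the branches therefore form the set $S$.

**The strategy.** Player 0 follows this tree. If Player 1 leaves it, the play is still in $R$, and Player 0 switches to the punishing strategy of Lemma 4(2). All branches are consistent with this strategy. A bad consistent play is either a branch or has its cost in $\Lambda_R$. In both cases, it is $\varepsilon$-dominated by a branch. This completes the proof of Proposition 5. ∎

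## 4. Complexity for Mean-Payoff Objectives

### 4.1. Finite and Countable Covers

Proposition 5 still quantifies over a finite set of unknown size and over a countable set. We remove both quantifiers at once.

The idea is to look near an arbitrary point $z$. Among finitely many cones, only those whose closure contains $z$ matter there. Among countably many cones that cover a segment leaving $z$, one must cover a subsegment. These two necessary conditions turn out to be sufficient.

We write $y\preceq_\varepsilon z$ if $y\le z$ and $\sum_i(z_i-y_i)\ge\varepsilon$.

**Lemma 6.** *Let $X,Y,Y'\subseteq D$ be semilinear. The following are equivalent.*

1. *There are a finite $F\subseteq Y$ and an at most countable $C\subseteq Y'$ such that every point of $X$ is $\varepsilon$-dominated by a point of $F\cup C$.*
2. *For every $z\in D$, there is $r\in(0,1]$ such that for every $x\in X$ with $\|x-z\|_\infty<r$, some $y\prec_\varepsilon x$ satisfies one of the following conditions:*
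   - *(i) $y\in Y$ and $y\preceq_\varepsilon z$;*
   - *(ii) $y\in Y'$, and for all $i$, $y_i=x_i$ implies $x_i=z_i$.*

*Proof.* Let $U(y)=\{x\mid y\prec_\varepsilon x\}$. This set is convex.

$1\Rightarrow2$. Suppose that item 2 fails at $z$. The set $X'$ of points $x\in X$ with no suitable $y$ is semilinear, and $z$ lies in its closure. So $z$ lies in the closure of one of its convex pieces. Hence there is a vector $d$, possibly zero, such that $z+sd\in X'$ for all $s\in(0,1]$.

Let $y\in F$. If $U(y)$ contained $z+sd$ for arbitrarily small $s>0$, then $y\preceq_\varepsilon z$, and (i) would hold for these points. As $F$ is finite, the points $z+sd$ with $s$ small enough are therefore all covered by the sets $U(y)$ with $y\in C$.

Since $C$ is at most countable, one such $U(y)$ contains $z+s_1d$ and $z+s_2d$ with $s_1\ne s_2$. It also contains their midpoint $x\in X'$. If $y_i=x_i$, then $d_i=0$, because both endpoints are at least $y_i$ in coordinate $i$. So $x_i=z_i$, and (ii) holds for $x$, a contradiction.

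$2\Rightarrow1$. As $D$ is compact, it suffices to cover the points of $X$ in some neighborhood of each $z\in D$. Fix $z$ and the corresponding $r$.

Consider first the points $x$ for which (i) holds. For $y\in Y$ with $y\preceq_\varepsilon z$, call *type* of $y$ the set of those of the $t+1$ inequalities defining $y\preceq_\varepsilon z$ that are equalities. Choose one representative $y^*$ of each type that occurs. If $x$ is close enough to $z$, then the inequalities defining $y^*\prec_\varepsilon x$ that are outside the type hold, since they are strict at $z$. Those inside the type impose the same conditions on $x$ for every $y$ of that type. Hence, in a neighborhood of $z$, finitely many representatives cover all the points for which (i) holds.

Consider now a point $x$ for which (ii) holds with some $y$. Let $I=\{i\mid x_i=z_i\}$ and $L_I=\{x'\mid x'_i=z_i\text{ for all }i\in I\}$. We have $y_i<x_i$ for $i\notin I$, so $U(y)$ contains a neighborhood of $x$ in $L_I$. There are finitely many spaces $L_I$, and each has a countable base. Countably many sets $U(y)$ with $y\in Y'$ therefore cover all these points. ∎

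### 4.2. NEXPTIME-Membership

*Proof of Theorem 1, upper bound.* The algorithm guesses a skeleton with $2^{O(|E|)}$ nodes and computes the ranks. It treats the labels $x^h$ and $\varepsilon$ as real variables, with the constraint $\varepsilon=0$ for the SPS problem and $\varepsilon>0$ for the robust one.

Let $X$ be the set of elements of $Z$ that are $\varepsilon$-dominated neither by a label nor by an element of $Y_3$. Let $Y$ and $Y'$ be the images of $Y_1$ and $Y_2$ under $x\mapsto\bar x$. By Lemma 6, the condition of Proposition 5 amounts to the satisfiability of a formula $\Phi$ stating that $x^h\in Q_{K(h)}$ for all leaves $h$, and that item 2 of Lemma 6 holds for $X,Y,Y'$.

**The formula.** We check that $\Phi$ is a formula of linear real arithmetic. Circulations decompose into simple cycles. Hence $p\in P_K$ if and only if $p=\sum_e f_e\,w(e)$ for some numbers $f_e\in[0,1]$, indexed by the edges of $K$, that sum to 1 and satisfy flow conservation at each vertex. The sets $Q_K$, $Y_j$, $\Lambda_R$ and $X$ are then expressed by (1) and their definitions. Memoryless strategies and leaves are handled by explicit conjunctions and disjunctions.

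Thus $\Phi$ has exponential length. Each of its quantifier blocks binds polynomially many variables, which range over a box. The nesting depth of the blocks is bounded by an absolute constant.

**Eliminating quantifiers.** We use the standard method of test points (see [17]). Consider a subformula $\exists u\,\psi$, where $u$ ranges over a box in $\mathbb R^m$ and $\psi$ is quantifier-free. Let $L$ be its length.

For fixed values of the other variables, the atoms of $\psi$ and the facets of the box cut the box into relatively open polytopes. The truth value of $\psi$ is constant on each of them, and each contains the barycenter of at most $m+1$ of its vertices. Each vertex is the unique solution of $m$ of the hyperplane equations. The coefficients of $u$ in these equations are constants, so Cramer's rule gives this solution as an affine function of the other variables, of size polynomial in $L$.

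The subformula is therefore equivalent to a disjunction over $L^{O(m^2)}$ explicit terms, each disjunct saying that its term lies in the box and satisfies $\psi$. Universal blocks are handled by negation. Since the nesting depth is constant, we obtain a quantifier-free equivalent of $\Phi$ in exponential time.

Satisfiability of quantifier-free linear formulas is in NP: guess the truth values of the atoms and solve a linear program. Both problems are thus in NEXPTIME.

**The optimal bound.** Keep $B$ as a free variable, take the disjunction over all skeletons of the stated size, and eliminate the other variables. This yields a quantifier-free linear description, with rational coefficients, of the set of bounds with a positive answer. This set is upward closed and contains every $B>W$. Its infimum is rational or $-\infty$, and can be read from the description. ∎

### 4.3. NEXPTIME-Hardness

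We reduce from *succinct vertex cover*: given a circuit that describes a simple graph $H$ on $\{0,1\}^n$, and $k\ge1$ in binary, does $H$ have a vertex cover of size at most $k$? This problem is NEXPTIME-hard because succinct 3-colorability is [14]. Indeed, a graph with $N$ vertices is 3-colorable if and only if its Cartesian product with a triangle has a vertex cover of size $2N$.

As in [8], Player 0 gets $k$ witnesses with which to dominate a succinctly described family of bad plays. The new difficulty is that the costs available in a component form a convex set, so a witness could mix several vertices of $H$. We use an encoding under which mixing does not help. The clause-and-literal mechanism below is adapted from [16].

*Proof of Theorem 1, lower bound.* A *window* is a tuple $J\in\{1,\dots,n\}^4$. We write $u|_J\in\{0,1\}^4$ for the corresponding bits of $u\in\{0,1\}^n$.

**Claim.** *Let $\mathcal E$ be a nonempty set of edges of $H$. Suppose that for each window $J$ there is $a_J$ such that $a_J\in\{u|_J,v|_J\}$ for all $\{u,v\}\in\mathcal E$. Then the edges of $\mathcal E$ have a common vertex.*

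Take $\{u,v\}\in\mathcal E$, and suppose that an edge of $\mathcal E$ misses $u$ and an edge of $\mathcal E$ misses $v$. Choose two positions that distinguish $u$ from the two ends of the first edge, and two positions that distinguish $v$ from the two ends of the second. For the resulting window, $a_J$ can be neither $u|_J$ nor $v|_J$. This proves the claim.

Using one auxiliary variable per gate, we construct in polynomial time a CNF formula $\phi$, over a set $\mathcal X$ of variables, with the following properties:

- each model encodes an edge of $H$, and each edge is encoded by a model;
- for each window $J$ and each $a\in\{0,1\}^4$, there is a variable $z_{J,a}$ that is true in a model encoding $\{u,v\}$ exactly when $a\in\{u|_J,v|_J\}$;
- $\phi$ contains the clause $x\vee\neg x$ for every variable $x$.

Player 1 has one coordinate per literal. For a model $\alpha$, let $\chi(\alpha)$ be the vector with 1 on the true literals and 0 on the false ones.

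**The game.** Let $B=1$. At $v_0$, Player 1 enters one of three parts. Unspecified weights are zero.

- *The edge part.* All its edges have weight 1 in coordinate 0, so its plays are bad. Its vertices store a *current literal*, first chosen by Player 1. It is played in rounds of $|\mathcal X|+2$ steps. In the first two steps, Player 0 either keeps the current literal, or names a clause from which Player 1 picks the new current literal. Player 1 then assigns the variables one at a time, and must make the current literal true. Making a literal $\ell$ true has weight $|\mathcal X|+2$ in coordinate $\ell$.
- *The vertex part.* Player 1 first chooses among exactly $k$ paths. For this, take vertices $d_0,\dots,d_{\lfloor\log_2k\rfloor}$, with two edges from $d_i$ to $d_{i-1}$, and an edge from $v_0$ to $d_i$ for each nonzero bit $i$ of $k$. From $d_0$, the play enters a cycle owned by Player 0, with one vertex for each of the $n^4$ windows. At window $J$, he chooses among 16 parallel edges, indexed by $a\in\{0,1\}^4$. Edge $a$ has weight $n^4$ in coordinate $z_{J,a}$, weight 0 in the other coordinates $z_{J',a'}$, and weight $-1$ in all remaining literals.
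- *The sinks.* For each variable $x$, there is a sink whose loop has weight 1 in coordinates $x$ and $\neg x$, and weight $-1$ in all other literals.

The plays of the last two parts are good. We show that a vertex cover yields a $\frac12$-solution, and that a $0$-solution yields a vertex cover. This proves hardness of both problems.

**From a cover to a solution.** Let $u_1,\dots,u_k$ cover $H$, with repetitions allowed. After the $j$-th path of the vertex part, Player 0 always chooses $a=u_j|_J$. The cost of this play $\frac12$-dominates $\chi(\alpha)$ whenever $\alpha$ encodes an edge containing $u_j$.

The edge part is a subarena $R$, in which Player 0 uses the punishing strategy. Every resulting cost $c$ is non-negative and lies in $\Lambda_R$. Given a clause, consider the memoryless strategy $\tau$ that keeps the current literal if it belongs to the clause, and names the clause otherwise. Every infinite path of $R_\tau$ eventually keeps one literal of the clause, and its average in that coordinate tends to 1. By Lemma 3(2), every point of $M_\tau$ thus equals 1 on some literal of the clause.

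It follows that $T=\{\ell\mid c_\ell\ge1\}$ meets every clause. If $T$ contains two opposite literals, then a sink $\frac12$-dominates $c$. Otherwise $T$ defines a model $\alpha$ with $\chi(\alpha)\le c$, and a play of the vertex part $\frac12$-dominates $c$.

**From a solution to a cover.** Let $\sigma$ be a $0$-solution, and let $y^1,\dots,y^k$ be the costs of the $k$ $\sigma$-plays of the vertex part. For each $j$ and $J$, the averages in the 16 coordinates $z_{J,a}$ have a sum tending to 1. So we can choose $a_{j,J}$ such that $y^j$ is positive in coordinate $z_{J,a_{j,J}}$.

Let $\alpha$ be a model. By always choosing literals that are true in $\alpha$, Player 1 obtains a bad $\sigma$-play of cost $\chi(\alpha)$. No sink dominates it. No play of the edge part does either, since the cost $c$ of such a play satisfies $c_x+c_{\neg x}\ge1$ for every variable $x$. Hence $y^j\le\chi(\alpha)$ for some $j$.

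If $\alpha$ encodes $\{u,v\}$, this gives $a_{j,J}\in\{u|_J,v|_J\}$ for every window $J$. By the claim, the edges associated with the same $j$ have a common vertex. So $H$ has a vertex cover of size at most $k$. ∎

## 5. Undecidability for Discounted-Sum Objectives

We reduce from the halting problem. Player 0 writes the successive configurations of a Turing machine on the levels of a tree. A play follows a single branch, so the arena cannot compare neighboring positions of a level. Pareto domination performs this comparison.

### 5.1. Construction of the Game

**Computations.** Let $\mathcal M$ be a deterministic Turing machine with a one-way infinite tape, started on the blank tape. Write its configurations as words over an alphabet $\Gamma$, with the state attached to the scanned symbol. Let $\square$ be the blank symbol and $\iota$ the one-letter initial configuration.

Take a nondeterministic finite automaton over $\Gamma\times\Gamma$, reading pairs of words of equal length, that is the disjoint union of two parts:

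- the *step part* accepts $(u,v)$ if $v=u$ or if $v$ is the successor configuration of $u$, and it has an initial and final state with a loop on every letter $(\gamma,\gamma)$;
- the *halting part* accepts $(u,u)$ if $u$ contains the halting state.

Then $\mathcal M$ halts if and only if there are pairs $(u_0,v_0),\dots,(u_N,v_N)$ such that
$$u_0=\iota,\qquad u_{n+1}=v_n\square\quad(n<N), \tag{2}$$
the last pair is accepted by the halting part, and the others are accepted by the step part.

**Cells and tiles.** Choose $m\ge2$ such that $b=q^m$ exceeds the number of states of the automaton. Identify these states with distinct *nonzero* digits in base $b$.

A *cell* of level $n$ is a word $c=d_1\dots d_n$ over $\{0,\dots,b-1\}$. Its position is $\mathsf{pos}(c)=\sum_id_ib^{-i}$. The *first* cell of the level is $0^n$, and the *last* is $(b-1)^n$. A cell $c$ that is not last has a right neighbor $c^+$ on its level, at position $\mathsf{pos}(c)+b^{-n}$.

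During a play, each visited cell has a *content* in $\Gamma\cup\{\bot\}$ and may be *marked*. The play starts at the empty word, which is unmarked and has content $\iota$.

A *tile* for a cell of content $\gamma$ is a triple $(s,\gamma',s')$ such that either the automaton has a transition from $s$ to $s'$ on $(\gamma,\gamma')$, or $\gamma=\gamma'=\bot$ and $s=s'$. In addition, $s$ must be initial if the cell is first, and $s'$ must be final if the cell is last. The looping state of the step part ensures that a tile always exists.

**Rounds.** At a cell $c$, Player 0 chooses a tile $(s,\gamma',s')$. Player 1 then makes one of the following moves.

- He picks a digit $d$ and moves to the cell $cd$. Its content is $\gamma'$ if $d=0$, it is $\square$ if $cd$ is last, and it is $\bot$ otherwise. The cell $cd$ is marked if and only if $d=s$, or $d=0$ and $c$ is marked. If $s$ belongs to the halting part, then $cd$ is *terminal* and the play enters a sink.
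- If $c$ is not last, he may *challenge* the tile, and the play enters a sink.

The arena only has to store the content, the mark, the tile, and whether the cell is first or last. It is therefore finite. Each round is padded to $m$ edges, the second of which is the move of Player 1. That move has the weight given below, and all other weights are zero.

| Move of Player 1 | Weight |
|---|---|
| digit $d$, to a non-terminal cell | $(0;\,2d,\,-2d)$ |
| digit $d$, to an unmarked terminal cell | $(-1;\,2d,\,-2d)$ |
| digit $d$, to a marked terminal cell | $(-1;\,2d-1,\,-2d)$ |
| challenge | $(1;\,2(b+s'),\,-2(b+s'))$ |

The move made at level $n$ is discounted by $\lambda b^{-n}$. We divide all costs by $2\lambda b$, which preserves $\prec_0$. The plays are then as follows.

- A challenge of the tile $(s,\gamma',s')$ at $c$ has positive value and cost $(p,-p)$, where $p=\mathsf{pos}(c^+s')$.
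- A play reaching a marked terminal cell $c'$ of level $n'$ has cost $\big(\mathsf{pos}(c')-\frac12b^{-n'},\,-\mathsf{pos}(c')\big)$.
- Every other play has a cost whose two coordinates sum to zero.

All plays that reach a terminal cell have negative value.

### 5.2. Proof of Theorem 2

Fix a strategy of Player 0. Each cell that can be reached is reached by a unique consistent history, so its content, mark and tile are well defined.

Suppose that the tiles of level $n$, read from left to right, form a run of the step part on $(u_n,v_n)$, where $u_n$ is the word of the contents other than $\bot$. The rule for contents then makes level $n+1$ spell $v_n\square$, as in (2).

**If $\mathcal M$ halts.** Take a sequence as in (2). Player 0 tiles each level $n\le N$ with an accepting run on $(u_n,v_n)$, using the halting part exactly at level $N$. Every consistent play then ends with a challenge or at a terminal cell of level $N+1$.

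Consider a challenge of a tile $(s,\gamma',s')$ at a cell $c$ of level $n$. The tile of $c^+$ begins with $s'$, so the cell $c^+s'$ is marked. The terminal cell $c^+s'0^{N-n}$ is then marked too, and it has the same position. The play reaching it dominates the challenge. Hence all Pareto-optimal plays have negative value.

**If there is a solution.** Assume only that all Pareto-optimal $\sigma$-plays have value at most 0. Then every challenge is dominated. The dominating play has a cost with negative sum, so it reaches a marked terminal cell.

In particular, terminal cells exist, for otherwise the challenge at the cell $0$ would not be dominated. Let $N+1$ be their least level. All cells of level at most $N$ are then reached and receive a tile.

Let $c$ be a cell of level $n\le N$ that is not last, with tile $(s,\gamma',s')$, and let $p=\mathsf{pos}(c^+s')$. The challenge at $c$ is dominated by a play reaching a marked terminal cell $c'$ of level $n'\ge N+1$. Thus
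$$p\le\mathsf{pos}(c')\le p+\tfrac12b^{-n'} .$$
Both $p$ and $\mathsf{pos}(c')$ are multiples of $b^{-n'}$, so they are equal. Hence $c'=c^+s'0^{n'-n-1}$.

States are nonzero digits, so appending a zero does not change whether a cell is marked. The cell $c^+s'$ is therefore marked. As $s'\neq0$, this means that the tile of $c^+$ begins with $s'$.

The tiles of each level $n\le N$ consequently form an accepting run. By the choice of $N$, this run lies in the step part for $n<N$, and in the halting part for $n=N$. We obtain a sequence as in (2), so $\mathcal M$ halts.

The first direction gives values below 0, and the second only assumes values at most 0. The theorem therefore holds for both definitions of good plays. ∎

## 6. Conclusion and Future Work

With limsup mean-payoff costs and a strict bound, Stackelberg-Pareto synthesis has the same complexity as with reachability objectives, although a solution may rely on uncountably many witnesses. With discounted sums, it is undecidable for two follower objectives and discount factor $1/q$.

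Three questions remain. Theorem 1 decides the non-strict mean-payoff requirement $\mathsf{val}\le B$ whenever $B$ differs from the optimal bound, but we do not settle the case of equality. Our strategies use infinite memory, and we do not know whether the existence of a finite-memory solution is decidable. Finally, the proof of Theorem 2 uses that $1/\lambda$ is an integer, and does not cover the other fixed discount factors.
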